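\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{remark}{Remark}[theorem]
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}

\begin{document}
\title{State-Dependent Z Channel:\\ A Short Proof of a Corrected Inner Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we revisit the inner bound of Hajizadeh and Monemizadeh for the discrete memoryless Z channel whose i.i.d.\ state is known non-causally to both encoders. Their theorem is false as printed: two of its nine rate bounds are too large by a term $I(U_0;W)$. We prove the theorem with this term removed and nothing else changed. The proof consists of one application of Jensen's inequality and a closed-form choice of four code parameters. It needs no rate splitting, no covering or packing lemma, and no Fourier--Motzkin elimination. We also give an outer bound for a family of channels with stuck-at defects, which shows that no fixed positive fraction of the removed term can be restored in either bound.
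\end{abstract}

\section{Introduction}\label{sec:intro}
In the Z channel, two transmitters share a medium with two receivers. Transmitter 1 is heard only by receiver 1 and has a message for it. Transmitter 2 is heard by both receivers and has a message for each. The model is due to Vishwanath, Jindal and Goldsmith \cite{VJG}. Liu and Ulukus \cite{LU} bounded its capacity region in the Gaussian case, Chong, Motani and Garg \cite{CMG} treated degraded versions, and Do, Oechtering and Skoglund \cite{DOS} gave an inner bound for the discrete memoryless case.

Coding with a non-causally known state goes back to Gel'fand and Pinsker \cite{GP}. Steinberg and Shamai \cite{SS} combined it with Marton coding \cite{Marton} for the broadcast channel. Hajizadeh and Monemizadeh \cite{HM} considered the Z channel with the state known to both encoders. Their main result, \cite[Theorem 1]{HM}, is an inner bound described by nine inequalities. Its proof splits two messages, introduces five binning rates, lists fourteen error events, and ends with two rounds of Fourier--Motzkin elimination. We are not aware of a later proof or correction.

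That theorem cannot be proved exactly as printed, because it is false. We give a counterexample, lower the two faulty bounds, and prove the resulting statement for the same channels and the same distributions, boundary points included. No inequality or hypothesis is added. In our code every terminal performs the same operation, which is to sample from a conditional distribution restricted to a random set of words. One estimate therefore covers all encoders and decoders, and each of the nine inequalities is used once to check an explicit choice of parameters.

The tools come from earlier work. Binning the whole sequence space and sampling within a bin is the method of Yassaee, Aref and Gohari \cite{OSRB,NAOSRB}, from whom we also take the nested binning of $U_0$ and $(U_0,U_k)$; see also Muramatsu and Miyake \cite{MM}. These works prove separate theorems for the encoders and the decoders and then combine them. We use instead the single Jensen step of \cite{YAG}, which was applied there to conventional codebooks. Kolte, \"Ozg\"ur and Permuter \cite{KOP} avoided rate splitting, for Z channels with one informed encoder, by means of an auxiliary that carries no message. Lapidoth and Steinberg \cite{LS} let two encoders cooperate in describing a common state. General network coding theorems \cite{LC,LL} are also available, but they leave the choice of scheme and of auxiliary rates to the user. Our contributions are the correction, the closed form that replaces the elimination, and the observation that sharing the $U_0$ word between the encoders reaches the part of the region that the argument of \cite{HM} misses (Remark \ref{rem:shared}).

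Section \ref{sec:def} fixes the model and Section \ref{sec:main} states the inner bound. Section \ref{sec:stuck} shows that the correction is necessary, and Section \ref{sec:conc} concludes. The proofs are in the Appendix.

\section{Definition}\label{sec:def}
All alphabets are finite and logarithms are to base two. The state sequence $S^n$ is i.i.d.\ with law $p(s)$, and the channel is memoryless with law $p(y_1|x_1,x_2,s)\,p(y_2|x_2,s)$. The messages $M_{11},M_{21},M_{22}$ are independent of each other and of $S^n$, and $M_{jk}$ is uniform on a set of size $\lceil 2^{nR_{jk}}\rceil$. A code of length $n$ consists of the maps
\begin{align*}
(M_{11},S^n)&\mapsto X_1^n, & Y_1^n&\mapsto(\widehat M_{11},\widehat M_{21}),\\
(M_{21},M_{22},S^n)&\mapsto X_2^n, & Y_2^n&\mapsto\widehat M_{22}.
\end{align*}
The capacity region is the closure of the set of triples $(R_{11},R_{21},R_{22})$ for which there are codes whose average error probability tends to zero. It is convex by time sharing. A region is \emph{achievable} if it lies in the capacity region.

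\section{The Main Result}\label{sec:main}
\begin{definition}
Write $U=(U_0,U_1,U_2)$. Let $\mathscr P$ be the set of distributions of $(S,W,U,X_1,X_2,Y_1,Y_2)$ in which $(S,W,U)\sim p(s)p(w|s)p(u|s)$, the inputs are functions $X_1=x_1(W,S)$ and $X_2=x_2(U,S)$, and the outputs follow the channel law.
\end{definition}

\begin{theorem}\label{thm:main}
For $p\in\mathscr P$, let $\mathscr R(p)$ be the set of nonnegative triples satisfying
\begin{equation}\label{eq:region}
\begin{gathered}
R_{11}\le\mathsf A,\qquad R_{21}\le\mathsf B,\qquad R_{22}\le\mathsf C,\qquad R_{11}+R_{21}\le\mathsf D,\\
R_{21}+R_{22}\le\min\{\mathsf E,\mathsf F\},\qquad
R_{11}+R_{21}+R_{22}\le\min\{\mathsf G,\mathsf H,\mathsf I\},
\end{gathered}
\end{equation}
where
\begin{align*}
\mathsf A&=I(W;Y_1|U_0,U_1)-I(W;S|U_0,U_1),\\
\mathsf B&=I(U_0,U_1;Y_1|W)-I(U_0,U_1;S|W),\\
\mathsf C&=I(U_0,U_2;Y_2)-I(U_0,U_2;S),\\
\mathsf D&=I(W,U_0,U_1;Y_1)-I(W,U_0,U_1;S),\\
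\mathsf E&=\mathsf B+I(U_2;Y_2|U_0)-I(U_2;S,U_1|U_0),\\
\mathsf F&=I(U_1;Y_1|W,U_0)-I(U_1;S|W,U_0)+I(U_0,U_2;Y_2)-I(U_0;S)-I(U_2;S,U_1|U_0),\\
\mathsf G&=I(W,U_1;Y_1|U_0)-I(W,U_1;S|U_0)+I(U_0,U_2;Y_2)-I(U_0;S)-I(U_2;S,U_1|U_0),\\
\mathsf H&=\mathsf D+I(U_2;Y_2|U_0)-I(U_2;S,U_1|U_0),\\
\mathsf I&=\mathsf D+I(U_0,U_2;Y_2)-I(U_0;S)-I(U_2;S,U_1|U_0).
\end{align*}
Then the closed convex hull of $\bigcup_{p\in\mathscr P}\mathscr R(p)$ is achievable.
\end{theorem}
\begin{proof}
See Appendix A.
\end{proof}

The statement in \cite{HM} differs only in having $I(U_0;S|W)$ in place of $I(U_0;S)$ in $\mathsf F$ and $\mathsf G$. Since $W\to S\to U_0$ is a Markov chain, its two bounds equal $\mathsf F+I(U_0;W)$ and $\mathsf G+I(U_0;W)$.

\begin{corollary}
The region printed in \cite{HM} is achievable for every $p\in\mathscr P$ under which $U_0$ and $W$ are independent. This covers the three settings singled out there: no state ($S$ constant), the multiple access channel ($U_0$ constant), and the broadcast channel ($W$ constant).
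\end{corollary}

\begin{remark}\label{rem:shared}
Correcting the two bounds does not by itself repair the argument of \cite{HM}. Its intermediate condition \cite[eq.~(99)]{HM} forces
\begin{equation}\label{eq:tenth}
R_{21}+R_{22}\le\mathsf B+\mathsf C-I(U_1;U_2|U_0,S),
\end{equation}
which does not follow from \eqref{eq:region}. For example, let $Y_1=(X_1,X_2)$ and $Y_2=X_2$, and let $S,X_1,X_2$ be independent and uniform on $2$, $2$ and $4$ symbols. With $W=X_1$, $U_0=S$ and $U_1=U_2=X_2$, the triple $(0,1,0)$ satisfies \eqref{eq:region}, while the right side of \eqref{eq:tenth} is zero. The ``shared mode'' of our code handles the triples that violate \eqref{eq:tenth}.
\end{remark}

\section{A Z Channel with Stuck-at Defects}\label{sec:stuck}
We now compare the printed inner bound with an outer bound. The example is built on the memory with defective cells \cite{HE}.

\begin{definition}\label{def:stuck}
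Fix $\epsilon\in(0,1/2)$ and $\theta\in\{0,1\}$. The state takes the values $0,1,*$ with probabilities $\epsilon/2,\epsilon/2,1-\epsilon$. The input $X_1$ is a bit and $X_2=(X,X')$ is a pair of bits. Put $Q=X$ if $S=*$, and $Q=S$ otherwise. Receiver 1 observes $Y_1=(S,Q,X_1\oplus\theta X')$. Receiver 2 observes $Q$ through an erasure channel with erasure probability $\epsilon$.
\end{definition}

\begin{theorem}\label{thm:outer}
Every triple in the capacity region of the channel in Definition \ref{def:stuck} satisfies
\begin{equation}\label{eq:outer}
\theta R_{11}+R_{21}+\frac{R_{22}}{1-\epsilon}\le\theta+1-\epsilon .
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:false}
For every $t\in(0,1]$, Theorem \ref{thm:main} becomes false if $t\,I(U_0;W)$ is added to $\mathsf F$ alone or to $\mathsf G$ alone. In particular, \cite[Theorem 1]{HM} is false. For $\theta=0$ and $\epsilon=1/4$ its region contains $(0,1/4,1/2)$, for which \eqref{eq:outer} would read $11/12\le3/4$.
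\end{corollary}
\begin{proof}
See Appendix B for both statements.
\end{proof}

\begin{remark}
The surplus in $\mathsf F$ can be traced to the term $I(W;U_0)$ in \cite[eq.~(83)]{HM}. In that error event the $W$ and $U_0$ codewords are both the transmitted ones, so their dependence does not help to reject a competitor. For $\mathsf G$, the intermediate bound \cite[eq.~(91)]{HM} has the correct value.
\end{remark}

\section{Conclusion}\label{sec:conc}
We showed that the inner bound of \cite{HM} for the state-dependent Z channel fails as printed, and that it holds once $I(U_0;W)$ is subtracted from two of its bounds. The corrected bound follows from one Jensen estimate and four explicit parameters. The results of \cite{HM} on degraded and Gaussian channels were not examined here.

\section{Appendix}
\subsection{Proof of Theorem \ref{thm:main}}
The capacity region is closed and convex, so it suffices to treat one $p\in\mathscr P$ and one triple in $\mathscr R(p)$. Bold letters denote blocks of length $n$, and $p$ also denotes the $n$-fold product law. We omit commas inside entropies.

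The code has parameters $\rho_0,\dots,\rho_3\ge0$ and runs in one of two modes, called \emph{separate} and \emph{shared}. Put
\[
V_0=U_0,\qquad V_1=(U_0,U_1),\qquad V_2=(U_0,U_2),\qquad
V_3=\begin{cases}W&\text{(separate)},\\ (U_0,W)&\text{(shared)}.\end{cases}
\]
Assign to these the messages $(m_0,m_1,m_2,m_3)=(1,m_{21},m_{22},m_{11})$, of rates $(r_0,r_1,r_2,r_3)=(0,R_{21},R_{22},R_{11})$. A \emph{word of type $i$} is any value $\bv_i$ of $V_i^n$. Independently for all types and words, \emph{keep} a word of type $i$ with probability $2^{-n\rho_i}$, and give it an independent uniform label in $[1:\lceil2^{nr_i}\rceil]$. A word is \emph{matched} if it is kept and its label is $m_i$. This has probability $\pi_i=2^{-n\rho_i}/\lceil2^{nr_i}\rceil$.

Terminals act by \emph{draws}. For $K\subseteq\{0,1,2,3\}$, the draw $(K;Z)$ observes $\bz$ and samples $\bv_K=(\bv_i)_{i\in K}$ from $p(\bv_K|\bz)$, conditioned on all its words \emph{passing}. At an encoder a word passes if it is matched, and at a decoder it passes if it is kept. Thus a passing tuple is chosen with probability $p(\bv_K|\bz)/N$, where $N$ is the total $p(\cdot|\bz)$-mass of the passing tuples. If $N=0$, the outcome is arbitrary. Different draws use independent random seeds.

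\textbf{\emph{Encoding}}: In the separate mode, transmitter 1 draws $(\{3\};S)$ and transmitter 2 draws $(\{0,1,2\};S)$. In the shared mode, both first make the draw $(\{0\};S)$ with the same seed. It involves no message, so they obtain the same $\mathbf u_0$. Transmitter 1 then draws $(\{3\};S,U_0)$ and transmitter 2 draws $(\{1,2\};S,U_0)$. In both modes they send $x_1(w,s)$ and $x_2(u,s)$ letter by letter.

\textbf{\emph{Decoding}}: Receiver 1 draws $(\{0,1,3\};Y_1)$ and outputs the labels of its words of types 3 and 1. Receiver 2 draws $(\{0,2\};Y_2)$ and outputs the label of its word of type 2.

\begin{lemma}\label{lem:code}
Let $\sigma=\rho_0$ in the separate mode and $\sigma=H(U_0|S)$ in the shared mode. Codes with vanishing error probability exist if
\begin{align}
\rho_3+R_{11}&<H(W|S),\tag{E1}\\
\rho_0&<H(U_0|S),\tag{E2}\\
\sigma+\rho_1+R_{21}&<H(U_0U_1|S),\tag{E3}\\
\sigma+\rho_2+R_{22}&<H(U_0U_2|S),\tag{E4}\\
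\sigma+\rho_1+\rho_2+R_{21}+R_{22}&<H(U|S),\tag{E5}
\end{align}
and
\begin{align}
\rho_3&>H(W|U_0U_1Y_1),\tag{D1}\\
\rho_1&>H(U_1|WU_0Y_1),\tag{D2}\\
\rho_1+\rho_3&>H(WU_1|U_0Y_1),\tag{D3}\\
\rho_0+\rho_1+\rho_3&>H(WU_0U_1|Y_1),\tag{D4}\\
\rho_0+\rho_1&>H(U_0U_1|WY_1)\quad\text{(separate mode only)},\tag{D5}\\
\rho_2&>H(U_2|U_0Y_2),\tag{D6}\\
\rho_0+\rho_2&>H(U_0U_2|Y_2).\tag{D7}
\end{align}
\end{lemma}

\begin{proof}
Fix the messages, and fix $\omega=(\mathbf s,\mathbf w,\mathbf u,\mathbf y_1,\mathbf y_2)$ with $p(\omega)>0$. It determines four words $\bv_i$ and an observation $\bz$ for each draw $d$. Let $N_d$ be the normalizer of $d$ at this $\bz$, and let $\mathcal M_\omega$ be the event that the four words are matched. For a codebook in $\mathcal M_\omega$ all $N_d$ are positive, and the probability that $\omega$ occurs and both receivers draw its words is
\[
\frac{p(\omega)\,p(\bv_0,\bv_1,\bv_3|\mathbf y_1)\,p(\bv_0,\bv_2|\mathbf y_2)}{\prod_dN_d}.
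\]
Indeed, since $W$ and $U$ are independent given $S$, the state law, the numerators of the encoder draws and the channel law multiply to $p(\omega)$. These events are disjoint for different $\omega$, and each implies correct decoding.

Put $a_d=\prod_{i\in K}\pi_i$ for an encoder draw and $a_d=p(\bv_K|\bz)$ for a decoder draw. The encoders' sets $K$ partition $\{0,1,2,3\}$, so their $a_d$ multiply to $\Pr(\mathcal M_\omega)$. The function $1/\prod_dN_d=\exp(-\sum_d\ln N_d)$ is convex. By Jensen's inequality, the probability of correct decoding, averaged over the codebook, satisfies
\begin{equation}\label{eq:jensen}
P_c\ \ge\ \sum_\omega p(\omega)\,\mathbb E\Big[\prod_d\frac{a_d}{N_d}\,\Big|\,\mathcal M_\omega\Big]
\ \ge\ \sum_\omega p(\omega)\prod_d\frac{a_d}{\mathbb E[N_d|\mathcal M_\omega]}.
\end{equation}

To bound $\mathbb E[N_d|\mathcal M_\omega]$, group the tuples $\bv'_K$ by the set $T=\{i\in K:\bv'_i=\bv_i\}$. The group $T$ has mass at most $p(\bv_T|\bz)$, which is $1$ for $T=\emptyset$. Given $\mathcal M_\omega$, the words indexed by $T$ pass. The others pass independently, with probability $\pi_i$ at an encoder and $2^{-n\rho_i}$ at a decoder. Hence $\mathbb E[N_d|\mathcal M_\omega]\le a_d(1+\Delta_d)$, where
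\begin{equation}\label{eq:delta}
\Delta_d=\sum_{T\ne\emptyset}\frac{p(\bv_T|\bz)}{\prod_{i\in T}\pi_i}\quad\text{(encoder)},\qquad
\Delta_d=\sum_{T\ne K}\frac{\prod_{i\in K\setminus T}2^{-n\rho_i}}{p(\bv_K|\bv_T,\bz)}\quad\text{(decoder)}.
\end{equation}
The sums omit the sets $T$ that cannot occur: when $0\in K$, agreement in a word containing $\mathbf u_0$ forces $0\in T$.

Now let $\omega\sim p$. By the law of large numbers, a term of \eqref{eq:delta} tends to zero in probability if, respectively,
\[
\sum_{i\in T}(\rho_i+r_i)<H(V_T|Z),\qquad\qquad\sum_{i\in K\setminus T}\rho_i>H(V_K|V_TZ).
\]
These are the hypotheses of the lemma, in the following order.
\begin{itemize}
\item Encoders, separate mode: $T=\{3\},\{0\},\{0,1\},\{0,2\},\{0,1,2\}$ give (E1)--(E5).
\item Encoders, shared mode: $T=\{3\},\{0\},\{1\},\{2\},\{1,2\}$ give (E1)--(E5).
\item Receiver 1: $T=\{0,1\},\{0,3\},\{0\},\emptyset,\{3\}$ give (D1)--(D5). The last set cannot occur in the shared mode.
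\item Receiver 2: $T=\{0\},\emptyset$ give (D6) and (D7).
\end{itemize}
Thus $P_c\ge\mathbb E_p\prod_d(1+\Delta_d)^{-1}\to1$ by bounded convergence. This bound does not depend on the messages. Some fixed codebook and seeds do at least as well on average over the messages, and they define a deterministic code.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Expanding the mutual informations, and using the independence of $W$ and $U$ given $S$, we get
\begin{align*}
\mathsf A&=H(W|S)-H(W|U_0U_1Y_1),\\
\mathsf B&=H(U_0U_1|S)-H(U_0U_1|WY_1),\\
\mathsf C&=H(U_0U_2|S)-H(U_0U_2|Y_2),\\
\mathsf D&=H(W|S)+H(U_0U_1|S)-H(WU_0U_1|Y_1),\\
\mathsf E&=H(U|S)-H(U_0U_1|WY_1)-H(U_2|U_0Y_2),\\
\mathsf F&=H(U|S)-H(U_1|WU_0Y_1)-H(U_0U_2|Y_2),\\
\mathsf G&=H(W|S)+H(U|S)-H(WU_1|U_0Y_1)-H(U_0U_2|Y_2),\\
\mathsf H&=H(W|S)+H(U|S)-H(WU_0U_1|Y_1)-H(U_2|U_0Y_2),\\
\mathsf I&=H(W|S)+H(U|S)+H(U_0|S)-H(WU_0U_1|Y_1)-H(U_0U_2|Y_2).
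\end{align*}

\textbf{\emph{Choice of parameters}}: Suppose first that the nine inequalities \eqref{eq:region} are strict. The idea is to make (E1), (E5), (D7) and the stronger of (D4), (D5) nearly tight, and to cap $\rho_0$ if it would violate (E2). For small $\delta>0$ put
\begin{align*}
\rho_3&=H(W|S)-R_{11}-\delta,\\
\gamma&=H(U|S)-R_{21}-R_{22}-2\delta,\\
\beta_1&=\max\{H(U_0U_1|WY_1),\ H(WU_0U_1|Y_1)-\rho_3\}+\delta,\\
\beta_2&=H(U_0U_2|Y_2)+\delta,
\end{align*}
and
\begin{equation}\label{eq:choice}
\rho_0=\min\{\beta_1+\beta_2-\gamma,\ H(U_0|S)-\delta\},\qquad
\rho_1=\gamma-\beta_2,\qquad \rho_2=\beta_2-\rho_0 .
\end{equation}
Use the separate mode if the first entry attains the minimum, and the shared mode otherwise. Then
\[
\rho_0+\rho_1+\rho_2=\gamma,\quad \rho_0+\rho_2=\beta_2,\quad
\rho_0+\rho_1\le\beta_1,\quad \rho_2\ge\gamma-\beta_1,\quad \sigma\le\rho_0+\delta,
\]
with $\rho_0+\rho_1=\beta_1$ in the separate mode. So (E1), (E2), (E5) and (D7) hold, and in the separate mode so do (D4) and (D5). Write $R_\Sigma=R_{11}+R_{21}+R_{22}$. By substitution, each remaining condition holds with a margin of at least the following quantity minus $5\delta$:
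\[
\begin{array}{l|l}
\text{(D1)}&\mathsf A-R_{11}\\
\text{(E3)}&\min\{\mathsf B-R_{21},\ \mathsf D-R_{11}-R_{21}\}\\
\text{(E4)}&\mathsf C-R_{22}\\
\text{(D6)}&\min\{\mathsf E-R_{21}-R_{22},\ \mathsf H-R_\Sigma\}\\
\text{(D2)}&\mathsf F-R_{21}-R_{22}\\
\text{(D3)}&\mathsf G-R_\Sigma\\
\text{(D4), shared mode}&\mathsf I-R_\Sigma
\end{array}
\]
All the margins are therefore positive for small $\delta$.

Conditions (D1), (D2) and (D6) show that $\rho_1,\rho_2,\rho_3>0$. If $\rho_0<0$, append to $U_0$ an independent uniform variable of entropy $\lambda\ge-\rho_0$. This adds $\lambda$ to each of $\gamma,\beta_1,\beta_2$ and $H(U_0|S)$, and hence to $\rho_0$. It changes neither $\rho_1,\rho_2,\rho_3$ nor the nine bounds. Lemma \ref{lem:code} now gives the required codes.

\textbf{\emph{Boundary points}}: If all nine bounds are positive, scaling a triple of $\mathscr R(p)$ by a factor just below one makes \eqref{eq:region} strict, and we are done. If some bound is zero, we use the standard device of granting a little side information and then withdrawing it (see \cite{SaSm} for a recent use).

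Add three independent binary erasure links of capacity $\eta$, from transmitter 1 to receiver 1 and from transmitter 2 to receivers 1 and 2. Append their independent uniform inputs to $W$, $U_1$ and $U_2$, respectively. Every bound grows by at least $\eta$, so the enlarged channel has codes of the given rates with vanishing error. The links give a receiver at most $2n\eta$ bits of information. By Fano's inequality, for large $n$ each message $M$, of rate $R$, satisfies $I(M;Y^n)\ge n(R-3\eta)$, where $Y^n$ is its receiver's output on the original channel.

Regard one block as a single use of a memoryless channel whose inputs are the three messages, and draw three independent outer codebooks with i.i.d.\ uniform letters. Averaged over the other two, each outer code sees the memoryless channel from $M$ to $Y^n$. By Shannon's point-to-point random coding theorem \cite[Ch.~3]{EK}, its average error vanishes at every rate below $I(M;Y^n)$. So the capacity region contains the triple obtained by replacing each $R$ with $\max\{R-3\eta,0\}$. Let $\eta\to0$.
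\end{proof}

\subsection{Proof of Theorem \ref{thm:outer} and Corollary \ref{cor:false}}
\begin{proof}[Proof of Theorem \ref{thm:outer}]
Take codes with vanishing error and put $\Lambda=H(Q^n|M_{22},S^n)$. For $\theta=1$, Fano's inequality bounds $n(R_{11}+R_{21})$ by $H(Y_1^n|M_{22},S^n)+o(n)$. For $\theta=0$, it bounds $nR_{21}$ by $H(Y_1^n|M_{11},M_{22},S^n)+o(n)$, and $X_1^n$ is a function of $(M_{11},S^n)$. In both cases
\begin{equation}\label{eq:rx1}
n(\theta R_{11}+R_{21})\le\Lambda+n\theta+o(n).
\end{equation}
For every fixed $J\subseteq[1:n]$, the chain rule and $H(Q_i|S_i)\le1-\epsilon$ give
\[
H(Q_J|S^n)\le(1-\epsilon)|J|,\qquad
H(Q_J|M_{22},S^n)\ge\sum_{i\in J}H(Q_i|Q^{i-1},M_{22},S^n).
\]
The set of unerased positions is independent of $(M_{22},S^n,Q^n)$ and contains each $i$ with probability $1-\epsilon$. Averaging over this set gives
\[
nR_{22}\le I(M_{22};Y_2^n|S^n)+o(n)\le n(1-\epsilon)^2-(1-\epsilon)\Lambda+o(n).
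\]
Divide by $1-\epsilon$ and add \eqref{eq:rx1} to obtain \eqref{eq:outer}, which is preserved under closure.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:false}]
Let $\epsilon=t/4$. Let $U_0$ be a uniform bit if $S=*$, and $U_0=S$ otherwise. Let $X_1$ and $U_1$ be uniform bits, independent of each other and of $(S,U_0)$. Take $W=(S,X_1)$, $X_2=(U_0,U_1)$, and $U_2$ constant. Then $Q=U_0$ and $I(U_0;W)=\epsilon$, and
\begin{gather*}
H(W|S)=1,\qquad H(U_0|S)=1-\epsilon,\qquad H(U|S)=2-\epsilon,\qquad H(U_0|Y_2)=\epsilon,\\
H(W|U_0U_1Y_1)=0,\qquad H(U_1|WU_0Y_1)=H(U_0U_1|WY_1)=1-\theta,\\
H(WU_1|U_0Y_1)=H(WU_0U_1|Y_1)=1.
\end{gather*}
The entropy forms of the nine bounds give
\begin{gather*}
\mathsf A=1,\qquad \mathsf B=\mathsf E=1+\theta-\epsilon,\qquad \mathsf C=1-2\epsilon,\qquad \mathsf D=\mathsf H=2-\epsilon,\\
\mathsf F=1+\theta-2\epsilon,\qquad \mathsf G=2-2\epsilon,\qquad \mathsf I=3-3\epsilon .
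\end{gather*}
Consider the triple $(\theta,\,t\epsilon,\,1-2\epsilon)$. For $\theta=0$ it meets every bound except $\mathsf F$, and for $\theta=1$ it meets every bound except $\mathsf G$. In each case the excess is exactly $t\epsilon=t\,I(U_0;W)$, so the triple lies in the enlarged region. But the left side of \eqref{eq:outer} exceeds the right side by $\epsilon\,(t-\epsilon/(1-\epsilon))>0$.
\end{proof}

\end{document}
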